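\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,tcolorbox}
\usepackage[algoruled,lined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ps}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Px}{\mathcal{P}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\learn}{\textbf{AIO-Learn}}
\newcommand{\bal}{\textbf{BALANCE}}

\title{Average Individual Optimality:\\ Algorithms, Generalization and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

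\begin{document}
\maketitle

\begin{abstract}
Average individual fairness equalizes the error rates that people experience across many classification tasks. Equal rates, however, can all be bad. We ask instead that one set of predictions be nearly as accurate, \emph{person by person}, as \emph{every} mapping from tasks to classifiers: for each mapping, only a few exceptional individuals would gain more than $\alpha$ by switching to it. This protects every large subset of the population, however complicated. We achieve it in polynomial time with no assumption on the individuals, tasks or labels, given feedback on past decisions and an oracle for learning the XOR of two hypotheses. We then determine, up to constant factors, the best guarantee available to any efficient algorithm that optimizes over $k$ hypotheses at a time. It is the value of an explicit convex program. For $n$ individuals, a large class of $e^d$ hypotheses, enough tasks and fixed $\alpha$, the optimal number of exceptions is $\Theta(n)$ with the standard learning oracle, $\Theta(\sqrt{nd})$ for every fixed $k\ge2$, and the statistical optimum $\Theta(d)$ once $k$ is logarithmic. Under the planted clique assumption, the $\sqrt n$ barrier applies to all polynomial time algorithms. Our guarantees also generalize to new individuals, for any sequence of tasks.
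\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

What can a learning algorithm promise to one person, if it may assume nothing about the data? The promises we know how to keep are mostly made to groups. Subgroup fairness \citep{KNRW}, multicalibration \citep{HKRR} and multi-group learning \citep{BL,RY} cover every group in a rich class $\mathcal G$. But the data they require grows with the complexity of $\mathcal G$, and people whose common trait is not captured by $\mathcal G$ are promised nothing. Definitions addressed to individuals avoid this defect, but they need a similarity metric \citep{DHPRZ} or a correctly specified model \citep{JKMR}.

\citet{KRS} found a route between these options. A person who faces many classification tasks has an error rate of her own. Their notion of \emph{average individual fairness} (AIF) requires these personal rates to be nearly equal. When individuals and tasks are both i.i.d., they give an oracle-efficient algorithm that finds a nearly optimal mapping from tasks to classifiers under this constraint.

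This leaves open whether the personal rates can be made \emph{good}. Suppose the only classifiers are the two constants, and the label of person $i$ on task $j$ is $\sigma_i b_j$. Here the signs $b_j$ are random, and the hidden signs $\sigma_i$ split the population into two random halves. Every mapping gives the two halves error rates that sum to one, so parity leaves everybody with a coin flip. Yet each half has a mapping that serves it perfectly. Neither one task nor one person's record helps to predict the next label, but the two together do. We study how far this phenomenon extends to arbitrary hypothesis classes and arbitrary labels, and at what computational cost.

\subsection{Our Results}

There are $n$ individuals, $m$ tasks, and a class $\Hs$ that labels the individuals in at most $e^d$ ways. An adversary presents the $nm$ decisions in any order, and reveals each label after it has been predicted. The predictions satisfy $(\alpha,\beta)$-\emph{average individual optimality} (AIO) if, for every mapping $\psi$ from tasks to randomized classifiers, at most $\beta n$ individuals would lower their error rate by more than $\alpha$ under $\psi$. We call these individuals \emph{exceptions}. The mapping is chosen in hindsight. It may be the most accurate one, the best AIF one, or the one that some coalition would train for itself. Thus, up to $\alpha$ and $\beta$, the learner never has to trade one person's accuracy against another's.

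\begin{enumerate}
\item \emph{An efficient algorithm} (Theorem~\ref{thm:xor}). With a cost sensitive classification oracle for XORs of two hypotheses, a polynomial time algorithm achieves AIO for all $\alpha$ at once, with
\[
\beta=\frac{1}{\alpha^2}\left(\frac4m+12\sqrt{\frac dn}\right).
\]
\item \emph{The power of every oracle} (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Suppose the learner may optimize over $k$ hypotheses jointly. We define a convex program with value $B_k(\alpha)$ and achieve $(4\alpha,10B_k(\alpha))$-AIO with polynomially many calls. If $d\ge200k\ln m$ and $m\alpha^2\ge64$, no algorithm achieves $(\alpha/4,B_k(\alpha)/64)$-AIO even with $e^{d/4}$ calls. This lower bound is unconditional. Table~\ref{tab} lists consequences. In particular the standard oracle is insufficient, and the bound in item 1 is tight in all four parameters.
\item \emph{A barrier for all efficient algorithms} (Theorem~\ref{thm:clique}). Under the planted clique assumption, no polynomial time algorithm guarantees at most $n^{1/2-\epsilon}$ exceptions, even for an explicit list of $n$ hypotheses. In the same setting we achieve $O(\sqrt{n\log n})$.
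\item \emph{Generalization} (Theorem~\ref{thm:gen}). If the individuals are a sample from a distribution, the guarantee extends to new individuals, simultaneously for all mappings and hence for all groups. The tasks remain arbitrary.
\end{enumerate}

\begin{table}[h]
\caption{Optimal number of exceptions for a small fixed $\alpha$. The first three lower bounds assume $d\ge200k\ln m$.}\label{tab}
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}\hline
access to $\Hs$ & exceptions\\\hline
standard oracle ($k=1$) & $\Theta(n)$\\\hline
$k=2$ (XORs suffice) & $\Theta(n/m+\sqrt{nd})$\\\hline
any fixed $k$ (XORs suffice) & $\Theta(n/m^{\lfloor k/2\rfloor}+\sqrt{nd})$\\\hline
$k=C_\alpha\log(2n/d)\le m$, or any stronger access & $\Theta(d)$\\\hline
\end{tabular}
\end{table}

Our learner has two resources that the AIF learner does not. It personalizes its predictions using each individual's earlier labels, which the example above shows to be necessary. It also uses a stronger oracle, which item 2 shows to be necessary. We do not treat one-sided feedback, and our running time is a large polynomial.

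\subsection{Additional Related Work}

The aim of serving groups well rather than equally appears in \citet{ULP} and \citet{BL}. For a single task, \citet{Oa} shows that multi-group learning takes $\widetilde\Theta((d_{\mathcal G}+d_\Hs)/\epsilon^2)$ samples, and attains this rate with an oracle over group--hypothesis pairs. \citet{DHL} use such an oracle online. For the class of all groups these single-task bounds are vacuous, and merging our tasks into one would require joint optimization over a group and $m$ hypotheses. \citet{KJWCM} handle all groups in one task, but lose a multiplicative factor that depends on the group's size.

If computation is ignored, AIO follows up to logarithmic factors from the sleeping experts reduction of \citet{BL}, with an expert for each subset of individuals and each mapping. Our subject is what can be done efficiently. The closest work on that question is by \citet{C}, who competes with the best \emph{single} expert on every subset of users, using one weight per user and expert. He leaves open how to amortize the cost of this guarantee across many services with the same users. Theorem~\ref{thm:xor} does so when each user meets each service once and the experts' advice is known in advance, and Theorem~\ref{thm:clique} limits how far such amortization can go. For constant or kernel-based classifiers, our problem is close to online matrix prediction \citep{HKS,HPT}. Oracle lower bounds for other problems appear in \citet{HK} and \citet{Ob}.

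We borrow several techniques. Our algorithm uses random playout \citep{CS,RSS}, defensive forecasting \citep{VTS}, and the decomposition of regret in \citet{GHKRW}. Our convex program is an entropic version of the duality between $k$-wise independence and sandwiching polynomials \citep{Bazzi}. For exact independence, the tail bound in Theorem~\ref{thm:value}(b) is known up to constants \citep{BS}. Planted clique explains similar barriers in sparse PCA \citep{BR} and online local learning \citep{ACLR}. Our generalization proof combines the martingale argument of \citet{ACSZ} with sparsification as in \citet{KRS}.

\section{Model and Preliminaries}

The individuals are a list $X=(x_1,\dots,x_n)$ of points in a feature space $\X$, known to the learner. (Section~\ref{sec:gen} treats individuals who are not known in advance.) The class $\Hs$ consists of functions $\X\to\{\pm1\}$ and has VC dimension $d_\Hs\ge1$. We fix a number $d\in[1,n]$ such that $\Hs$ induces at most $e^d$ labelings of $X$. By Sauer's Lemma, $d=\min\{n,d_\Hs\ln(en)\}$ will do. A \emph{cell} is a pair $(i,j)$ of an individual $i\in[n]$ and a task $j\in[m]$.

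\begin{tcolorbox}[title=The Prediction Problem]
All cells start out open. In each of $nm$ rounds:
\begin{enumerate}
\item The adversary names an open cell $(i,j)$.
\item The learner chooses $a_{ij}\in[-1,1]$ and predicts $+1$ with probability $(1+a_{ij})/2$.
\item The adversary, who may see $a_{ij}$, reveals $y_{ij}\in\{\pm1\}$, and the cell closes.
\end{enumerate}
\end{tcolorbox}

Both a stream of tasks and a stream of individuals are special cases of this order.

\subsection{AIO: Average Individual Optimality}

A \emph{mapping} $\psi\in\Delta(\Hs)^m$ assigns a distribution $\psi_j$ over $\Hs$ to each task. We write $\psi_j(x)=\E_{h\sim\psi_j}h(x)$.

\begin{definition}[Individual Error Rates and Regret]
The error rates of individual $i$ under the learner and under $\psi$ are
\[
\Er_i=\frac1m\sum_{j=1}^m\frac{1-a_{ij}y_{ij}}2,\qquad
\Er_i(\psi)=\frac1m\sum_{j=1}^m\frac{1-\psi_j(x_i)y_{ij}}2.
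\]
Her regret to $\psi$ is $R_i(\psi)=\Er_i-\Er_i(\psi)$.
\end{definition}

\begin{definition}[Average Individual Optimality]
The predictions satisfy $(\alpha,\beta)$-AIO if
\[
\big|\{i\in[n]:R_i(\psi)>\alpha\}\big|\le\beta n\qquad\text{for every }\psi\in\Delta(\Hs)^m.
\]
\end{definition}

This one condition yields a guarantee for all groups and, where it is wanted, parity. All proofs are in the Appendix.

\begin{lemma}[Consequences of AIO]\label{lem:cons}
Suppose the predictions satisfy $(\alpha,\beta)$-AIO.
\begin{enumerate}
\item[(a)] For every nonempty $S\subseteq[n]$ and every $\psi$, $\frac1{|S|}\sum_{i\in S}R_i(\psi)\le\alpha+\beta n/|S|$.
\item[(b)] For each $\gamma\in[0,1/2]$ there is an online post-processing with the following property. If some mapping gives everyone error at most $\gamma-\alpha$, then all but $\beta n$ individuals end with error in $[\gamma-\frac1{2m},\gamma]$.
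\end{enumerate}
\end{lemma}

\subsection{Notations}
\begin{itemize}
\item $\rho=d/n$ and $t_+=\max\{t,0\}$. For $z\in\R^m$, $\bar z=\frac1m\sum_jz_j$ and $z^J=\prod_{j\in J}z_j$. Row $i$ of a matrix $r$ is $r_i$.
\item $U$ is the uniform distribution on a cube of signs. A distribution $\mu$ on $\{\pm1\}^m$ is \emph{exchangeable} if it is invariant under permutations of the coordinates. Then $\KL_s(\mu)$ is the relative entropy, with respect to $U$, of its marginal on $s$ coordinates.
\item A function $g$ on a cube is identified with its multilinear extension. That is, $g(u)=\E g(z)$, where the $z_j$ are independent signs with means $u_j\in[-1,1]$.
\end{itemize}

\begin{definition}[Oracles]
A \emph{$k$-wise oracle} for $\Hs$ takes $s\le k$ and procedures for evaluating functions $c_1,\dots,c_n:\{\pm1\}^s\to\R$. It returns the labelings of $X$ by a tuple in
\[
\operatorname*{arg\,max}_{h_1,\dots,h_s\in\Hs}\ \sum_{i=1}^nc_i\big(h_1(x_i),\dots,h_s(x_i)\big).
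\]
A call is an \emph{XOR call} if $c_i(b)=w_ib_1\cdots b_s$ for some weights $w_i\in\R$.
\end{definition}

The case $k=1$ is the cost sensitive classification oracle of \citet{KRS}. An XOR call is ordinary cost sensitive classification over $\Hs^{\oplus s}=\{h_1\cdots h_s:h_1,\dots,h_s\in\Hs\}$. Our algorithms use only the optimal value. We count oracle calls and real arithmetic operations at unit cost.

\section{Learning subject to AIO}\label{sec:learn}

We give one algorithm, which takes as a parameter an object that we call a local certificate. A simple certificate gives the XOR algorithm. An optimized one will match our lower bound for every $k$.

\subsection{A Reductions Approach: Local Certificates}

Along with each prediction the learner makes an internal forecast of the label, and it stores the forecast errors in a matrix $r\in[-1,1]^{n\times m}$. We will see that a person can have large regret to $\psi$ only if her row of $r$ is correlated with $\psi$ or with the learner's own predictions. Searching for a mapping that correlates with many rows involves $m$ hypotheses at once. A certificate bounds this search by an average of searches that involve only $k$.

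\begin{definition}[Local Certificate]
A \emph{$k$-local certificate} with range $G\ge1$ is a finitely supported distribution $\pi$ over pairs $(J,g)$, where $J\subseteq[m]$, $|J|\le k$ and $g:\{\pm1\}^J\to[-G,G]$. Its \emph{penalty} is $q(z)=\E_\pi\, g(z_J)$. Put
\[
\Phi_{J,g}(r)=\max_{h\in\Hs^J}\sum_{i=1}^ng\big((r_{ij}h_j(x_i))_{j\in J}\big),\qquad\Phi(r)=\E_\pi\,\Phi_{J,g}(r).
\]
The \emph{cost} of $\pi$ is $V=\frac1n\E\,\Phi(\varepsilon)$, where $\varepsilon$ is a matrix of independent uniform signs.
\end{definition}

Each $\Phi_{J,g}(r)$ takes one oracle call. The cost is what the certificate would report if the forecast errors were pure noise. The learner will do nearly this well against any adversary.

\subsection{BALANCE: The Learner's Response}

The learner keeps a second matrix, $v_{ij}=-a_{ij}r_{ij}$, and tracks the potential $\Phi(r)+\sum_iq(v_i)$. At the current cell, let $D$ be the slope of the first term in $r_{ij}$, and $W$ the slope of the second in $v_{ij}$. The first summarizes what the population suggests about the label. The second depends on the individual's own record. The subroutine returns a prediction $a$ and a forecast $p$:
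\[
\bal(D,W)=(a,p)=
\begin{cases}
(D/W,\ 0)&\text{if }|D|\le|W|\quad(\text{with }0/0=0),\\
(\operatorname{sign}D,\ \operatorname{sign}D)&\text{otherwise.}
\end{cases}
\]

\begin{lemma}[One Round]\label{lem:bal}
Let $(a,p)=\bal(D,W)$, $y\in\{\pm1\}$, $r=(y-p)/2$ and $v=-ar$. Then $r,v\in[-1,1]$,
\[
rD+vW\le0,\qquad\text{and}\qquad y(b-a)/2\le rb+v\quad\text{for all }b\in[-1,1].
\]
\end{lemma}

\subsection{AIO-Learn: Implementation and In-sample Guarantees}

Algorithm~\ref{alg} estimates the two slopes by sampling, with random signs standing in for the forecast errors of future rounds.

\begin{algorithm}[h]
\KwIn{certificate $\pi$ with range $G$, confidence $\delta\in(0,1)$}
$N\leftarrow\lceil8(Gnm)^2\ln(4nm/\delta)\rceil$, \quad $r,v\leftarrow0\in\R^{n\times m}$\\
\For{each cell $(i,j)$ named by the adversary}{
 \For{$t=1,\dots,N$}{
  draw $(J,g)\sim\pi$, and copy $r$ with fresh uniform signs in all open cells\\
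  let $r^{\pm}$ be this copy, and $v^{\pm}$ be $v$, with entry $(i,j)$ set to $\pm1$\\
  $D_t\leftarrow\frac12\big(\Phi_{J,g}(r^+)-\Phi_{J,g}(r^-)\big)$, \quad $W_t\leftarrow\frac12\big(g(v^+_{i,J})-g(v^-_{i,J})\big)$
 }
 $(a_{ij},p)\leftarrow\bal\big(\frac1N\sum_tD_t,\ \frac1N\sum_tW_t\big)$\\
 predict with $a_{ij}$ and observe $y_{ij}$\\
 $r_{ij}\leftarrow(y_{ij}-p)/2$, \quad $v_{ij}\leftarrow-a_{ij}r_{ij}$
}
\caption{\learn}\label{alg}
\end{algorithm}

\begin{lemma}[From Certificates to Regret]\label{lem:master}
\learn{} makes $2Nnm$ calls to the $k$-wise oracle. Against any adversary, with probability at least $1-\delta$ the following holds for every mapping $\psi$. With $u_{ij}=r_{ij}\psi_j(x_i)$,
\[
R_i(\psi)\le\bar u_i+\bar v_i\ \text{ for all }i,\qquad\text{and}\qquad\sum_{i=1}^n\big(q(u_i)+q(v_i)\big)\le2nV+1.
\]
\end{lemma}

The penalty $\bar z^{2\ell}$ is an average of monomials, so it has a certificate that needs only XOR calls. This gives our first main result.

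\begin{theorem}[AIO from XOR Calls]\label{thm:xor}
For each integer $\ell\ge1$ there is a certificate with which \learn{} runs in time polynomial in $n,m,\ell,\log(1/\delta)$ and makes only XOR calls on at most $2\ell$ hypotheses. Against any adversary, with probability at least $1-\delta$,
\[
\sup_\psi\ \frac1n\sum_{i=1}^nR_i(\psi)_+^{2\ell}\ \le\ 4^\ell\left(\Big(\frac\ell m\Big)^{\ell}+3\sqrt{\frac{\ell d}n}\right).
\]
On this event the predictions satisfy $(\alpha,\beta)$-AIO for every $\alpha>0$, with $\beta$ equal to the right side divided by $\alpha^{2\ell}$. For $\ell=1$, all nonempty $S\subseteq[n]$ and all $\psi$ also satisfy
\[
\frac1{|S|}\sum_{i\in S}R_i(\psi)\le\sqrt{\frac n{|S|}\left(\frac4m+12\sqrt{\frac dn}\right)}.
\]
\end{theorem}

To see why XORs help, suppose $y_{ij}=\sigma_ih_j(x_i)$ for hidden signs $\sigma_i$. Each task looks like noise. But the product of two tasks' labels is $h_j(x_i)h_{j'}(x_i)$, in which the hidden sign cancels.

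\begin{remark}\label{rem}
For $\ell=1$ one may use an oracle for any class containing $\Hs^{\oplus2}$, provided it has at most $e^{2d}$ labelings of $X$. So a learner for decision trees of depth $2t$ gives AIO against trees of depth $t$. If $\Hs$ is an explicit list and $\ell$ is fixed, enumeration replaces the oracle.
\end{remark}

We now look for the best certificate. Think of $z_j$ as recording whether a competing mapping is right about a random person on task $j$. The following program asks how many people that mapping can serve well while looking like noise on every $k$ tasks.

\begin{tcolorbox}[title=The Hidden Group Program]
\begin{equation}\label{eq:B}
B_k(\alpha)=\max_{\mu\text{ exchangeable on }\{\pm1\}^m}\ \mu(\bar z\ge\alpha)\qquad\text{s.t.}\quad\KL_k(\mu)\le\frac{kd}n
\end{equation}
\end{tcolorbox}

This is a convex program in $m+1$ variables, one for each value of $\bar z$. It does not involve the data.

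\begin{theorem}[AIO from a $k$-wise Oracle]\label{thm:upper}
Let $1\le k\le m$, $\alpha\in(0,1]$ and $m\alpha^2\ge64$. There is a $k$-local certificate with which \learn{} satisfies $(4\alpha,10B_k(\alpha))$-AIO with probability at least $1-\delta$ against any adversary. The certificate is specified by $k+1$ numbers that depend only on $n,m,k,d,\alpha$. Given these numbers, the algorithm runs in time polynomial in $n,m,\log(1/\delta)$.
\end{theorem}

The certificate is a log-likelihood ratio derived from the Lagrangian of (\ref{eq:B}). Its cost is small because a likelihood ratio has mean one under pure noise. The next theorem evaluates the program.

\begin{theorem}[Value of the Program]\label{thm:value}
Let $1\le k\le m$, $\alpha\in(0,1/2]$ and $m\alpha^2\ge64$.
\begin{enumerate}
\item[(a)] Up to factors depending only on $k$, \ $B_k(\alpha)\asymp\displaystyle\min_{\ell=0,\dots,\lfloor k/2\rfloor}\ \alpha^{-2\ell}\big(m^{-\ell}+\sqrt\rho\big)$.
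\item[(b)] If $k$ is even and $k\le4m\alpha^2$, then $B_k(\alpha)\ge\frac14\big(k/(4e^3m\alpha^2)\big)^{k/2}$.
\item[(c)] $B_k(\alpha)\ge\frac1{16}\min\big\{1,\ \alpha^{-2}\sqrt{\rho/k}\;e^{-2k\alpha^2}\big\}$.
\item[(d)] If $k\alpha^2\ge16$, then $B_k(\alpha)\le32\rho/\alpha^2+2e^{-k\alpha^2/16}$.
\end{enumerate}
\end{theorem}

\subsection{Generalization Theorems}\label{sec:gen}

Now suppose, as in \citet{KRS}, that $x_1,\dots,x_n$ are drawn independently from an unknown distribution $\Px$, and take $n$ even. The tasks are an arbitrary fixed sequence of measurable functions $f_1,\dots,f_m:\X\to\{\pm1\}$. Write $\Er(x,\psi)=\frac1m\sum_j(1-\psi_j(x)f_j(x))/2$.

We serve a new individual $x$ as follows. Draw $t$ uniformly from $\{n/2,\dots,n-1\}$, put $x_1,\dots,x_t,x$ in uniformly random order, and run the learner on this population one task at a time. The prediction for $x$ on task $j$ uses the training labels of tasks up to $j$, and her own labels on earlier tasks. Let $\widehat\Er(x)$ be her resulting error rate.

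\begin{theorem}[Generalization over $\Px$]\label{thm:gen}
Let $\alpha,\beta,\delta\in(0,1)$. Suppose that on every population of size between $n/2$ and $n$, the learner satisfies $(\alpha,\beta)$-AIO with probability at least $1-\beta$. Suppose also that, for a suitable absolute constant $C$,
\[
n\ge\frac C\beta\left(\frac{\ln(4/\beta)}{\alpha^2}\Big(\ln m+d_\Hs\ln\frac2{\alpha\beta}\Big)+\ln\frac2\delta\right).
\]
Then with probability at least $1-\delta$ over the training sample, every mapping $\psi$ satisfies
\[
\Ps\big(\widehat\Er(x)>\Er(x,\psi)+2\alpha\big)\le9\beta,
\]
where the probability is over $x\sim\Px$ and the random choices made in serving $x$.
\end{theorem}

Hence every measurable group $S$ of positive mass has expected excess error at most $2\alpha+9\beta/\Px(S)$ over its own best mapping. With XORs of two hypotheses, the conditions hold for $m\ge8/(\alpha^2\beta)$ and $n=\widetilde O(d_\Hs/(\alpha^4\beta^2))$. With a $k$-wise oracle for a suitable $k=O(\alpha^{-2}\log(2/\beta))$, they hold for $m\ge k$ and $n=\widetilde O(d_\Hs/(\alpha^2\beta))$. No separate theorem for new tasks is needed, since each label is predicted before it is seen.

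\section{Lower Bounds}\label{sec:lower}

An \emph{instance} in this section is a class $\Hs$ and a label matrix, both fixed in advance. Cells arrive one task at a time. Our main lower bound says that no use of the oracle improves on \learn{} by more than constant factors.

\begin{theorem}[Oracle Lower Bound]\label{thm:lower}
Let $1\le k\le m$, $\alpha\in(0,1]$, $m\alpha^2\ge64$ and $200k\ln m\le d\le n$. Consider any randomized algorithm, with unlimited computation, that accesses $\Hs$ only through at most $e^{d/4}$ calls to a $k$-wise oracle that breaks ties lexicographically. On some instance with $|\Hs|\le e^d$, it fails to satisfy $(\alpha/4,B_k(\alpha)/64)$-AIO with probability at least $5/8$.
\end{theorem}

The proof plants one useful hypothesis per task among many random decoys. The pattern of tasks on which the planted hypotheses are right about a person is drawn from a feasible point of (\ref{eq:B}). The constraint of that program makes any $k$ planted hypotheses resemble decoys so closely that the oracle is unlikely ever to return them.

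Combined with Theorem~\ref{thm:value}, this has three consequences in the stated parameter range.
\begin{itemize}
\item For fixed $k$, part (a) matches Theorem~\ref{thm:xor}. So XOR calls are as good as arbitrary $k$-wise calls, and with the standard oracle a constant fraction of people must suffer constant regret.
\item For even $k$, part (b) shows that $\Omega(k\beta^{-2/k}/\alpha^2)$ tasks are needed, however large the population is. Theorem~\ref{thm:xor} attains this for large $n$.
\item By parts (c) and (d), when $\rho/\alpha^2$ is small, $k=\Theta(\alpha^{-2}\log(\alpha^2/\rho))$ is necessary and sufficient for $O(d/\alpha^2)$ exceptions.
\end{itemize}

No algorithm at all does better than this last bound.

\begin{theorem}[Statistical Lower Bound]\label{thm:stat}
Let $0<\alpha\le1/7$ and $m\alpha^2\ge64$, and let $d$ be an integer. Suppose an algorithm, with full knowledge of $\Hs$, satisfies $(\alpha,\beta)$-AIO with probability at least $1/2$ on every instance with $|\Hs|\le e^d$. Then
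\[
\beta\ge\max\Big\{\tfrac1{288}\min\{1,\rho/\alpha^2\},\ \tfrac12e^{-41m\alpha^2}\Big\}.
\]
\end{theorem}

Finally, the gap between $\sqrt{nd}$ and $d$ persists outside the oracle model.

\begin{assumption}[Planted Clique]\label{ass}
Fix any $\epsilon\in(0,1/2)$. No randomized polynomial time algorithm distinguishes, with advantage $1/3$ for all large $n$, the random graph $G(2n,1/2)$ from the same graph with a clique added on a uniformly random set of $\lceil n^{1/2-\epsilon}\rceil$ vertices.
\end{assumption}

\begin{theorem}[Computational Lower Bound]\label{thm:clique}
Fix $\alpha\in(0,1/2)$ and $\epsilon\in(0,1/4)$. Let $m=\lfloor n^{1/4}\rfloor$, and let $\Hs$ be given as a table of $n$ labelings. Under Assumption~\ref{ass}, no polynomial time algorithm satisfies $(\alpha,n^{-1/2-\epsilon})$-AIO with probability at least $1/2$ on all such instances with $n$ large.
\end{theorem}

On these instances Theorem~\ref{thm:xor} with $\ell=2$ leaves $O(\sqrt{n\log n})$ exceptions in polynomial time. Theorem~\ref{thm:upper} with $k=O(\log n)$ leaves only $O(\log n)$.

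\appendix
\section*{Appendix}

\section{Preliminary Tools}

We use the inequalities of Chebyshev, Hoeffding and Azuma, and the following standard facts.
\begin{enumerate}
\item[(T1)] For a nonempty $Z\subseteq\{\pm1\}^n$ and uniform signs $\varepsilon$, $\E\max_{z\in Z}\langle\varepsilon,z\rangle\le\sqrt{2n\ln|Z|}$.
\item[(T2)] Relative entropy is convex and is at most the $\chi^2$ divergence. Every function $f$ satisfies $\E_\mu f\le\KL(\mu\|U)+\ln\E_Ue^f$. If $|f|\le1$, then $|\E_\mu f-\E_Uf|\le\sqrt{2\KL(\mu\|U)}$.
\item[(T3)] A polynomial $f$ of degree at most $k$ on the cube has $\|f\|_2\le e^k\|f\|_1$ under $U$ \citep[Theorem 9.22]{OD}.
\item[(T4)] For $\epsilon\in(0,1)$, $\Hs$ has an $\epsilon$-cover in the distance $\Px(h\ne h')$ of size at most $e(d_\Hs+1)(2e/\epsilon)^{d_\Hs}$ \citep{H}.
\item[(T5)] A binomial variable with mean $\lambda$ is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$. If $0<\epsilon\le1/2$ and $m\epsilon^2\ge6$, then $U(\bar z\ge\epsilon)\ge e^{-9m\epsilon^2/2}$ \citep{KY}.
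\end{enumerate}

We record two facts about (\ref{eq:B}). The mixture that puts weight $\rho$ on the all-ones vector and $1-\rho$ on $U$ has $\KL_k\le\rho k\ln2$ by convexity. Therefore
\begin{equation}\label{eq:floor}
nB_k(\alpha)\ge d\ge1.
\end{equation}
For exchangeable $\mu$, the increment $\KL_s(\mu)-\KL_{s-1}(\mu)$ is $\ln2$ minus the entropy of $z_s$ given $z_1,\dots,z_{s-1}$. Conditioning reduces entropy, so the increments are nondecreasing, and
\begin{equation}\label{eq:han}
\KL_s(\mu)/s\le\KL_k(\mu)/k\qquad(1\le s\le k).
\end{equation}

\section{Proofs of the Upper Bounds}

\subsection{Algorithm Analysis and In-sample Guarantees}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
Part (a) holds because $R_i(\psi)\le1$. For (b), fix an individual. Let $e_t$ be the sum of the learner's error probabilities on her first $t$ cells, and put $P_t=e_t+(m-t)/2$. Then $P_0=m/2\ge\gamma m$, $P_m=m\Er_i$, and $P_t$ moves by at most $1/2$ per step. At the first $t$ with $P_t\le\gamma m$, switch her predictions to fair coins for good, while the learner keeps running in the background. Her total error is then $P_t\in[\gamma m-1/2,\gamma m]$. Such a $t$ exists whenever $\Er_i\le\gamma$, which by AIO holds for all but $\beta n$ individuals.
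\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
The ranges are clear, and $rD+vW=r(D-aW)$. In the first case of \bal{}, $D-aW=0$. In the second, $D-aW$ has the sign of $D$, while $r$ is zero or has the opposite sign. Finally $rb+v=y(b-a)/2-p(b-a)/2$, and $p(b-a)\le0$ because either $p=0$ or $p=a\in\{\pm1\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
We have $R_i(\psi)=\frac1m\sum_jy_{ij}(\psi_j(x_i)-a_{ij})/2$, so the first claim follows from Lemma~\ref{lem:bal}.

For the second, define between rounds the potential
\[
\Pi=\E\,\Phi(\tilde r)+\sum_iq(v_i),
\]
where $\tilde r$ agrees with $r$ on closed cells and has independent uniform signs on open cells. Replacing each maximum in $\Phi$ by a fixed tuple shows that $q(0)=\E_Uq\le V$. So initially $\Pi\le2nV$.

Consider the round of cell $(i,j)$. Let $\phi(b)$ be the value of $\E\,\Phi(\tilde r)$ when this entry is fixed to $b\in[-1,1]$. It is an average of maxima of affine functions, hence convex. Before the round, the first term of $\Pi$ is $(\phi(1)+\phi(-1))/2$. Afterwards it is
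\[
\phi(r_{ij})\le\frac{\phi(1)+\phi(-1)}2+r_{ij}D,\qquad D=\frac{\phi(1)-\phi(-1)}2.
\]
The second term is affine in $v_{ij}$, which was zero, so it changes by $v_{ij}W$ with $W=(q(v_i^+)-q(v_i^-))/2$.

Given the past, the $D_t$ are i.i.d.\ with mean $D$ and the $W_t$ are i.i.d.\ with mean $W$. All lie in $[-G,G]$, since changing one entry changes only the $i$th summand of an objective, by at most $2G$. Let $\widehat D,\widehat W$ be the sample means. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ both are within $1/(2nm)$ of their expectations in every round. Lemma~\ref{lem:bal} gives $r_{ij}\widehat D+v_{ij}\widehat W\le0$ for either label. Thus $\Pi$ rises by at most $1/(nm)$ per round, and at the end $\Phi(r)+\sum_iq(v_i)\le2nV+1$.

Given $\psi$, draw $h_j\sim\psi_j$ independently. By multilinearity,
\[
\sum_ig(u_{i,J})=\E\sum_ig\big((r_{ij}h_j(x_i))_{j\in J}\big)\le\Phi_{J,g}(r).
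\]
Averaging over $\pi$ gives $\sum_iq(u_i)\le\Phi(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xor}]
Draw $2\ell$ independent uniform indices from $[m]$. Let $J$ be the set of those that occur an odd number of times, and let $g(z)=z^J$. This certificate has range $1$, needs only XOR calls, and has $q(z)=\bar z^{2\ell}$ on the cube. By Jensen's inequality, $q(u)\ge\bar u^{2\ell}$ on $[-1,1]^m$.

If $J$ is empty, the indices can be matched in equal pairs. Hence
\begin{equation}\label{eq:empty}
\Ps(J=\emptyset)\le(2\ell-1)!!\,m^{-\ell}\le(\ell/m)^\ell,
\end{equation}
and in this case $\Phi_{J,g}=n$. If $J$ is nonempty, the products $\prod_{j\in J}\varepsilon_{ij}$ for $i\in[n]$ are independent uniform signs, and the maximum is over at most $e^{2\ell d}$ sign vectors. By (T1), $\E\,\Phi_{J,g}(\varepsilon)\le2\sqrt{\ell dn}$. So $V\le(\ell/m)^\ell+2\sqrt{\ell\rho}$, and Lemma~\ref{lem:master} gives
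\[
\frac1n\sum_iR_i(\psi)_+^{2\ell}\le\frac{2^{2\ell-1}}n\sum_i\big(\bar u_i^{2\ell}+\bar v_i^{2\ell}\big)\le4^\ell\Big(V+\frac1{2n}\Big).
\]
Since $1/(2n)\le\sqrt{\ell\rho}$, this is the first claim. The other two follow from the inequalities of Markov and Cauchy--Schwarz.

For Remark~\ref{rem}, take the maximum in $\Phi_{J,g}$ over the larger class when $|J|=2$. This can only increase $\Phi$. It preserves convexity in each entry, the bound $|D_t|\le1$ and our bound on $V$, which is all that the proofs use.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $B=B_k(\alpha)$, $A=\{\bar z\ge\alpha\}$ and $\lambda=B/(k\rho)>0$. For exchangeable $\mu$, let $\mathcal L(\mu)=\mu(A)-\lambda\KL_k(\mu)$. We claim that $\mathcal L(\mu)\le B$. This is clear if $\mu$ is feasible in (\ref{eq:B}). Otherwise put $t=k\rho/\KL_k(\mu)<1$. Then $t\mu+(1-t)U$ is feasible, so $t\mu(A)\le B$, which says that $\mathcal L(\mu)\le0$.

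\emph{The certificate.} Let $\mu^*$ maximize $\mathcal L$ over exchangeable distributions. Let $L$ be the density, with respect to $U$, of its marginal on the first $k$ coordinates. This is a symmetric function. It is positive: otherwise mixing in $U$ with weight $t$ would change $\KL_k$ by $ct\ln t+O(t)$ for some $c>0$, and so would increase $\mathcal L$ for small $t$. The derivative of $\mathcal L$ at $\mu^*$ in the direction of any exchangeable $\nu$ is nonpositive, which gives
\[
\nu(A)-\lambda\E_\nu\ln L\le\mu^*(A)-\lambda\E_{\mu^*}\ln L=\mathcal L(\mu^*)\le B.
\]
Let $g=B+\lambda\ln L$, and let $J$ be a uniformly random $k$-subset of $[m]$. Taking $\nu$ to be the law of a uniformly random permutation of a given $z$ shows that
\begin{equation}\label{eq:dom}
q(z)\ge\mathbf 1[z\in A]\qquad\text{for all }z\in\{\pm1\}^m.
\end{equation}

\emph{Range.} Since $L\le2^k$, we have $g\le1+1/\rho\le2n$. Draw a bias uniformly from $[0,1]$, and then i.i.d.\ signs $z_j$ that equal $+1$ with that probability. The number of $+1$'s in $z_J$ is uniform on $\{0,\dots,k\}$. As $\E q(z)\ge0$, the $k+1$ values of $g$ have a nonnegative sum. Thus $g\ge-2kn$, and we may take $G=2kn$. The multilinear extension of a symmetric function can be evaluated in $O(k^2)$ steps by dynamic programming. This proves the claim on running time.

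\emph{Cost.} For fixed $J$ and $h\in\Hs^J$, the vectors $\zeta_i^h=(\varepsilon_{ij}h_j(x_i))_{j\in J}$ are independent and uniform, so $\E\prod_iL(\zeta_i^h)=1$. There are at most $e^{kd}$ distinct tuples of labelings. By Jensen's inequality,
\[
\E\max_h\sum_i\ln L(\zeta_i^h)\le\ln\E\sum_h\prod_iL(\zeta_i^h)\le kd.
\]
Hence $nV\le nB+\lambda kd=2nB$.

\emph{Exceptions.} By (\ref{eq:dom}), $q\ge0$ on $[-1,1]^m$. By Chebyshev's inequality, $q(u)\ge1-1/(m\alpha^2)\ge1/2$ whenever $\bar u\ge2\alpha$. If $R_i(\psi)>4\alpha$, then $\bar u_i$ or $\bar v_i$ exceeds $2\alpha$. So by Lemma~\ref{lem:master} and (\ref{eq:floor}), there are at most $2(4nB+1)\le10nB$ such individuals.
\end{proof}

\subsection{Proof of Theorem \ref{thm:value}: Value of the Program}

Write $B=B_k(\alpha)$, $\theta=2\alpha\le1$ and $w=m\theta^2\ge1$. All three lower bounds come from one construction.

\begin{lemma}\label{lem:hide}
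For an integer $0\le\ell\le k/2$, define $\sigma,\tau\ge0$ by
\[
\sigma^2=\sum_{s=0}^{2\ell}\frac{w^s}{s!},\qquad\tau^2=\sum_{\substack{2\ell<s\le k\\ s\text{ even}}}\binom ks\theta^{2s}.
\]
Then $B\ge\eta/4$, where $\eta=\min\{e^{-k}/\sigma,\ \sqrt{k\rho}/\tau\}$. The second term is omitted if $\tau=0$. If $\ell=0$, the first term may be replaced by $1$.
\end{lemma}

\begin{proof}
Consider the equal mixture of two product distributions on $\{\pm1\}^m$, one with all means $\theta$ and one with all means $-\theta$. Its density is $\varphi(z)=\sum_{|J|\text{ even}}\theta^{|J|}z^J$. By Chebyshev's inequality it gives $\{\bar z\ge\alpha\}$ mass at least $1/4$. Let $P$ be the part of $\varphi$ of degree at most $2\ell$, so $\|P\|_2\le\sigma$.

By (T3), $|\E_U[Pf]|\le e^k\sigma\|f\|_1$ for every $f$ of degree at most $k$. By the Hahn--Banach theorem, some function $b$ with $\|b\|_\infty\le e^k\sigma$ has the same Fourier coefficients as $P$ in degrees up to $k$. Averaging over permutations makes $b$ symmetric. If $\ell=0$, we may simply take $b=1$.

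The function $1+\eta(\varphi-b)$ has mean one and is at least $\eta\varphi$. So it is the density of an exchangeable $\mu$ with $\mu(\bar z\ge\alpha)\ge\eta/4$. Its marginal on $[k]$ has density $1+\eta\sum_J\theta^{|J|}z^J$, where $J$ ranges over subsets of $[k]$ of even size greater than $2\ell$. By (T2), $\KL_k(\mu)\le\eta^2\tau^2\le k\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
(a) Let $\mu$ be feasible and $1\le\ell\le k/2$. Expand $\bar z^{2\ell}$ as in the proof of Theorem~\ref{thm:xor}. By (\ref{eq:empty}) and (T2), $\E_\mu\bar z^{2\ell}\le(\ell/m)^\ell+\sqrt{2k\rho}$. Markov's inequality gives the upper bound, and $B\le1$ covers $\ell=0$.

For the lower bound, take the largest integer $\ell\le k/2$ with $m^{-\ell}\ge\sqrt\rho$. In Lemma~\ref{lem:hide}, $\sigma\le\sqrt e\,w^\ell$, so the first term of $\eta$ is $\Omega_k(\alpha^{-2\ell}(m^{-\ell}+\sqrt\rho))$. The second term is present only if $\ell+1\le k/2$. In that case $\sqrt\rho>m^{-\ell-1}$ and $\tau\le2^{k/2}\theta^{2\ell+2}$, so it is $\Omega_k(\alpha^{-2\ell-2}(m^{-\ell-1}+\sqrt\rho))$. Both expressions occur in the stated minimum.

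(b) Take $\ell=k/2$, so $\tau=0$. Since $w\ge k$, we have $\sigma^2\le(w/k)^k\sum_sk^s/s!\le(ew/k)^k$. Hence $\eta\ge(k/(e^3w))^{k/2}$.

(c) Take $\ell=0$, and use $\tau^2\le\cosh(k\theta^2)-1\le k^2\theta^4e^{k\theta^2}$.

(d) Let $\mu$ be feasible, and let $E$ be the event that the first $k$ coordinates have average at least $\alpha/2$. Given $\bar z$, they are a sample without replacement, so their average has mean $\bar z$ and variance at most $1/k$. By Chebyshev's inequality, $\mu(\bar z\ge\alpha)\le2\mu(E)$. Put $t=k\alpha^2/16\ge1$. Hoeffding's inequality gives $U(E)\le e^{-2t}$. By (T2) with $f=t\mathbf 1_E$,
\[
t\mu(E)\le k\rho+\ln\big(1+e^tU(E)\big)\le k\rho+e^{-t}.
\]
Dividing by $t$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}: Generalization over $\Px$}

\begin{proof}
\emph{One mapping.} Fix $\psi$. For $n/2\le t<n$, run the learner on $x_1,\dots,x_{t+1}$ in random order. Let $\xi_t\in[0,1]$ be the probability, given the sample, that the individual $x_{t+1}$ has regret above $\alpha$ to $\psi$. Let $\lambda_t=\E[\xi_t\mid x_1,\dots,x_t]$. Given the sample,
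\[
\Ps\big(\widehat\Er(x)>\Er(x,\psi)+\alpha\big)=\frac2n\sum_t\lambda_t.
\]
Let $\mathcal F_t$ be generated by the multiset $\{x_1,\dots,x_{t+1}\}$ and by $x_{t+2},\dots,x_n$. By exchangeability, $\E[\xi_t\mid\mathcal F_t]$ is the expected fraction of exceptions in this run, which is at most $2\beta$. Each $\xi_{t'}$ with $t'>t$ is symmetric in $x_1,\dots,x_{t'}$, so it is $\mathcal F_t$-measurable. Using $e^\xi\le1+(e-1)\xi$ and conditioning on these $\sigma$-fields in order of increasing $t$, we get
\[
\E\exp\Big(\sum_t\xi_t\Big)\le e^{(e-1)\beta n}.
\]
Using $e^{-\xi}\le1-(1-1/e)\xi$ and the natural filtration of the sample, we also get
\[
\E\exp\Big(\sum_t\big((1-1/e)\lambda_t-\xi_t\big)\Big)\le1.
\]
Apply Markov's inequality to both. With probability at least $1-\delta'$, we have $(1-1/e)\sum_t\lambda_t\le(e-1)\beta n+2\ln(2/\delta')$, and therefore
\begin{equation}\label{eq:one}
\Ps\big(\widehat\Er(x)>\Er(x,\psi)+\alpha\big)\le6\beta+\frac{7\ln(2/\delta')}n.
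\end{equation}

\emph{A cover.} Let $s=\lceil8\ln(4/\beta)/\alpha^2\rceil$. Given $\psi$, draw $s$ independent pairs $(j,h)$ with $j$ uniform and $h\sim\psi_j$, and average the functions $\mathbf 1[h(x)\ne f_j(x)]$. By Hoeffding's inequality and Fubini's theorem, for some draw this average is within $\alpha/4$ of $\Er(x,\psi)$ outside a set of mass $\beta/2$. Replace each $h$ by its nearest neighbor in a fixed $\alpha\beta/8$-cover of $\Hs$. By Markov's inequality, this moves the average by at most $\alpha/4$ outside another set of mass $\beta/2$.

By (T4), the number $K$ of averages that can result satisfies $\ln K=O(s(\ln m+d_\Hs\ln\frac2{\alpha\beta}))$. For each of them, choose one mapping that produces it. Then every $\psi$ has a representative $\psi'$ with
\[
\Px\big(|\Er(x,\psi)-\Er(x,\psi')|>\alpha\big)\le2\beta.
\]
The representatives do not depend on the sample. Apply (\ref{eq:one}) to each with $\delta'=\delta/K$. With probability at least $1-\delta$, every $\psi$ then satisfies
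\[
\Ps\big(\widehat\Er(x)>\Er(x,\psi)+2\alpha\big)\le8\beta+\frac{7\ln(2K/\delta)}n\le9\beta.\qedhere
\]
\end{proof}

\section{Proofs of Section \ref{sec:lower}}

Take $\X=[n]$ and $x_i=i$. In all three proofs the labels $y_{ij}$ are independent uniform signs. Put $M_i=\frac1m\sum_ja_{ij}y_{ij}$, so that $\Er_i=(1-M_i)/2$. If the class is independent of the labels, then $M_i$ is an average of $m$ martingale differences in $[-1,1]$, and so
\begin{equation}\label{eq:M}
\Ps(M_i\ge t)\le\min\big\{1/(mt^2),\ e^{-mt^2/2}\big\}\qquad(t>0).
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}: Oracle Lower Bound}

\begin{proof}
Write $B=B_k(\alpha)$ and $T=e^{d/4}$. Since $m\ge64$, we have $d\ge800$. Mix an optimizer of (\ref{eq:B}), with weight $1/16$, with $U$. By convexity and (\ref{eq:han}), the resulting $\mu$ satisfies
\begin{equation}\label{eq:mu}
\mu(\bar z\ge\alpha)\ge B/16,\qquad\KL_s(\mu)\le s\rho/16\quad(1\le s\le k).
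\end{equation}

\emph{The instance.} Draw rows $z_1,\dots,z_n$ from $\mu$, independently of each other and of $y$. Define planted hypotheses $h_j^*(x_i)=y_{ij}z_{ij}$. Let $\Hs_0$ be the set of values of $K=\lfloor e^d\rfloor-m\ge e^d/2$ further independent uniform labelings, which we call decoys. For $J\subseteq[m]$ put $\Hs_J=\Hs_0\cup\{h_j^*:j\in J\}$. The true class is $\Hs=\Hs_{[m]}$.

We compare runs of the algorithm on these classes, all with the same labels and coins. Lexicographic tie-breaking has the following property: if the answer to a query over a class lies in a subclass, it is also the answer over that subclass.

\emph{Step 1: a change in the run involves at most $k$ planted hypotheses.} Let $1\le|J|=s\le k$, and list the $K$ decoys together with the $h_j^*$, $j\in J$. Call a position in this list \emph{exposed} if its labeling occurs only once in the list and appears in some answer during the run on $\Hs_J$. Let $E_J$ be the event that all $s$ planted positions are exposed.

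Suppose the runs on $\Hs$ and $\Hs_0$ differ, and consider the first query that receives different answers. The answer over $\Hs$ contains between $1$ and $k$ distinct labelings outside $\Hs_0$. Choose one planted index for each, forming a set $J$. Since $\Hs_0\subseteq\Hs_J\subseteq\Hs$, the run on $\Hs_J$ agrees with the run on $\Hs$ up to and including this answer. Thus $E_J$ occurs.

\emph{Step 2: each $E_J$ is unlikely.} The event $E_J$ depends only on the labels, decoys, coins and $(h_j^*)_{j\in J}$. Let $\Ps_0$ be the law of these variables when the $h_j^*$ are instead uniform and independent of everything else. Under $\Ps_0$ the list is i.i.d.\ and independent of the labels and coins, and the run depends on the list only through its set of values. So the law of the set of exposed positions is permutation invariant. This set has at most $kT$ elements, which gives
\[
\Ps_0(E_J)\le(kT/K)^s.
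\]
The true law has density $\Lambda=\prod_iL(z_{i,J})$ with respect to $\Ps_0$. Here $z_{ij}=y_{ij}h_j^*(x_i)$, and $L\le2^s$ is the density of the marginal of $\mu$ on $s$ coordinates. With $\theta=1/s$, we have
\[
t^{1+\theta}-1-(1+\theta)(t-1)\le4\theta\,(t\ln t-t+1)\qquad(0\le t\le2^s).
\]
Indeed, both sides and their derivatives vanish at $t=1$, and the second derivatives satisfy $\theta(1+\theta)t^{\theta-1}\le4\theta/t$ on $(0,2^s]$. Substituting $t=L$, averaging under $U$ and using (\ref{eq:mu}), we obtain
\[
\E_UL^{1+\theta}\le1+4\KL_s(\mu)/s\le1+\rho/4.
\]
Hence $\E_0\Lambda^{1+\theta}\le e^{d/4}$. H\"older's inequality now gives
\[
\Ps(E_J)\le\big(\E_0\Lambda^{1+\theta}\big)^{\frac s{s+1}}\,\Ps_0(E_J)^{\frac1{s+1}}\le\big(e^{d/4}kT/K\big)^{\frac s{s+1}}\le\sqrt{2k}\,e^{-d/4},
\]
because $e^{d/4}kT/K\le2ke^{-d/2}\le1$. There are at most $m^k$ choices of $J$, and $e^{-d/4}\le m^{-50k}$. So the runs on $\Hs$ and $\Hs_0$ differ with probability at most $1/8$.

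\emph{Step 3: the run on the decoys has many exceptions.} Consider the run on $\Hs_0$, and let $S=\{i:M_i<\alpha/2\}$. By (\ref{eq:M}), each $i$ lies outside $S$ with probability at most $1/16$. So $|S|\ge n/2$ except with probability $1/8$. This run is independent of $z$. Given any $S$ of size at least $n/2$, the number of $i\in S$ with $\bar z_i\ge\alpha$ is therefore binomial, with mean at least $nB/32\ge d/32$ by (\ref{eq:mu}) and (\ref{eq:floor}). By (T5) it exceeds $nB/64$, except with probability $e^{-d/256}\le1/8$. For $\psi^*=(h_1^*,\dots,h_m^*)$, each such individual has
\[
R_i(\psi^*)=(\bar z_i-M_i)/2>\alpha/4.
\]
With probability at least $5/8$ these events hold and the true run coincides with the run on $\Hs_0$. By averaging, some fixed instance has failure probability at least $5/8$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stat}: Statistical Lower Bound}

\begin{proof}
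Let $b$ be the largest odd integer that is at most $\min\{n/d,\,1/(48\alpha^2)\}$. This minimum is at least $1$, and $b$ exceeds a third of it. Form $d$ disjoint blocks of $b$ individuals. Let $\Hs$ consist of the $2^d$ labelings that are constant on each block and equal $+1$ elsewhere. Let $\psi_j$ give each block its majority label on task $j$.

A sum $Z$ of $b$ uniform signs has $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{b/3}$. So for $i$ in a block, the signs $y_{ij}\psi_j(x_i)$ are independent over $j$, with mean $\E|Z|/b\ge4\alpha$. By Chebyshev's inequality and (\ref{eq:M}), except with probability $1/32$ their average exceeds $3\alpha$ and $M_i<\alpha$. In that case $R_i(\psi)>\alpha$. Thus with probability at least $15/16$ there are at least $db/2\ge\min\{n,d/\alpha^2\}/288$ exceptions. This gives the first bound.

For the second, let $\Hs$ be the two constants. By (\ref{eq:M}), with probability at least $31/32$, at least $n/2$ individuals have $M_i<\alpha$. Fix such an outcome, and choose the $m$ constants $\psi_j$ uniformly at random. Each of these individuals has $R_i(\psi)>\alpha$ with probability at least $U(\bar z\ge3\alpha)$, which is at least $e^{-41m\alpha^2}$ by (T5). So some $\psi$ has at least $\frac n2e^{-41m\alpha^2}$ exceptions.
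\end{proof}

\subsection{Proof of Theorem \ref{thm:clique}: Computational Lower Bound}

\begin{proof}
We use such an algorithm to detect a planted clique of size $\kappa=\lceil n^{1/2-\epsilon/2}\rceil$. Given a graph on $2n$ vertices, let $A\in\{\pm1\}^{n\times n}$ record adjacency between the first $n$ vertices and the last $n$, with $+1$ for an edge. Split the columns into $m$ groups, each of size at least $\lfloor n/m\rfloor$. Draw the labels $y$. For each column $c$ in group $j$, put the labeling $h_c(x_i)=y_{ij}A_{ic}$ in the table. Run the algorithm, and accept if some individual has $\Er_i\le\alpha$.

With no clique, $A$ is uniform, so the table is independent of $y$. By (\ref{eq:M}) we accept with probability at most $ne^{-m(1-2\alpha)^2/2}=o(1)$.

With a clique, more than $n^{1/2-\epsilon}$ rows belong to it with probability $1-o(1)$. A given group of columns misses it with probability at most $(1-1/(4m))^\kappa$, and $\kappa/m\ge n^{1/8}$. So with probability $1-o(1)$, every group contains a clique column. The mapping that selects these columns has error zero on all clique rows. If AIO holds, at least one clique row is not an exception, and we accept. The advantage is at least $1/2-o(1)$, contradicting Assumption~\ref{ass}.
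\end{proof}

\end{document}
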